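# The Minimax Exponent for Win Measures with Many Ordinal Endpoints under Nonmonotone Missingness at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Win measures compare two treatment arms on a hierarchy of ordinal endpoints. When missingness depends on the endpoints that were observed, estimation rests on a joint table that is often sparse. We determine the polynomial order of the best attainable accuracy under general, possibly nonmonotone, missingness at random. Suppose that each arm has $n$ participants, the table has $d\le n$ cells, and every cell is completely observed with probability at least a fixed $\epsilon$. A regularized maximum likelihood estimator of the win probability, net benefit, or desirability of outcome ranking has mean absolute error at most $n^{-1/2}+(d/n)^{\gamma(\epsilon)}$, up to logarithmic factors, for an explicit exponent $\gamma(\epsilon)$. This exponent is optimal: for binary endpoints with $d=n^{\alpha+o(1)}$ and $0<\alpha<1$, the minimax risk is $n^{-\min\{1/2,(1-\alpha)\gamma(\epsilon)\}+o(1)}$. The exponent equals one for $\epsilon\ge1/2$, is smaller than one for $\epsilon<1/2$, and tends to $1/2$ as $\epsilon\to0$. Under monotone missingness, the same estimator achieves exponent one for every $\epsilon$. For $\alpha<1-1/\{2\gamma(\epsilon)\}$, the estimator is uniformly efficient in the full observed-data model. Above this threshold, no estimator has worst-case risk of order $n^{-1/2}$.

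## 1 Introduction

Many randomized trials evaluate a treatment on several outcomes of unequal clinical importance. Win measures respect this ordering by comparing a treated participant with a control participant on the first endpoint at which they differ. They include the win ratio (WR; Pocock et al., 2012), the net benefit (NB; Buyse, 2010), the win odds (WO; Dong et al., 2023), and the desirability of outcome ranking (DOOR; Evans and Follmann, 2016).

Missing endpoints complicate these comparisons. Liu et al. (2026a) expressed win measures through joint cell probabilities and constructed weighted and doubly robust estimators when missingness depends on treatment and baseline covariates. They identified three limitations that motivate this paper. Missingness may not depend on observed outcomes. An endpoint recorded after a missing one is discarded, and efficiency in the full observed-data model is left open. Finally, the joint table becomes sparse as endpoints are added.

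The natural model for removing the first two limitations is general missingness at random (MAR; Rubin, 1976). The third then becomes a precise question: how accurately can a win measure be estimated from $n$ incomplete records on $d$ cells? The cell probabilities can be estimated with total variation error about $(d/n)^{1/2}$. The usual second-order argument therefore suggests an error of $n^{-1/2}+d/n$ for the win measure, and efficient inference when $d$ is well below $\sqrt n$. We show that this prediction has the correct exponent if and only if the guaranteed probability of a complete record is at least one half.

Several lines of work bear on this question. Efficient influence functions under MAR are given by the inverse of an information operator (Robins et al., 1994; Gill et al., 1997; Tsiatis, 2006). Sun and Tchetgen Tchetgen (2018) developed weighting with parametric models for nonmonotone mechanisms. Berrett (2024) obtained efficient estimators for nonmonotone patterns under smoothness conditions and more restrictive mechanisms. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) showed that smooth densities can be estimated under general MAR at nearly the complete-data rate. For win measures, Liu et al. (2026b) studied maximum likelihood with two endpoints, and Fang and Li (2026) studied doubly robust estimation under censoring.

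The closest minimax results concern one missing outcome and a fully observed covariate, the setting of Robins and Ritov (1997). When the covariate has $d\lesssim n\log n$ categories, the minimax error is of order $n^{-1/2}+d/(n\log n)$. The lower bound is due to Zeng et al. (2024) and the matching estimator to Tan and Syrgkanis (2026). There, the positivity constant affects only the constants in the risk. To our knowledge, the corresponding exponent under nonmonotone MAR was not known.

Our contributions are as follows. First, we determine the minimax exponent under MAR and a fixed positivity constant $\epsilon$, for hierarchies whose endpoints each have $n^{o(1)}$ categories. For $\epsilon<1/2$, nonmonotone missingness is polynomially harder than monotone missingness. Four endpoints, with growing numbers of categories, suffice for a polynomial loss when $\epsilon<1/4$.

Second, we give an estimator that attains the exponent. It uses every observed value and requires neither a missingness model nor knowledge of $\epsilon$. Below the resulting threshold on $d$, it is uniformly efficient and yields valid confidence intervals when the asymptotic variance is bounded away from zero.

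Third, we identify the source of the loss. Overlapping missingness patterns can amplify a perturbation of size $\delta$ in the observed-data law into a change of $\delta^{\gamma(\epsilon)+o(1)}$ in a win measure, and no more.

Section 2 presents the model, estimator, and main results. Section 3 explains the amplification, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Problem set-up and assumptions

There are two independent arms, $a=1$ for treatment and $a=0$ for control, each with $n$ independent participants. The endpoints $\mathbf Y=(Y_1,\dots,Y_K)$ are listed in decreasing priority, and $Y_k$ has $\ell_k\ge2$ ordered categories. Let $\mathcal Y$ be the set of joint cells, let $d=\prod_k\ell_k$, and let $P_a$ be the law of $\mathbf Y$ in arm $a$.

We represent a participant's record by the set $O\subseteq\mathcal Y$ of cells that agree with the observed endpoints. A record is complete exactly when it is a singleton. Sums over $S$ run over all possible records.

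**Assumption 1 (MAR and positivity).** In each arm there is a function $\phi\ge0$ on records such that:

1. $\sum_{S\ni y}\phi(S)=1$ for every $y\in\mathcal Y$, and $\Pr(O=S\mid\mathbf Y=y)=\phi(S)$ for $y\in S$.
2. $\pi(y):=\phi(\{y\})\ge\epsilon$ for every $y\in\mathcal Y$.

Thus the probability of each missingness pattern may depend arbitrarily on the values it reveals. Let $\mathcal M_\epsilon$ be the set of pairs $(P,\phi)$ satisfying Assumption 1. The observed-data law is
$$\nu(S)=\phi(S)P(S),$$
and we write $\nu(y)$ for $\nu(\{y\})$. Cell probabilities may be arbitrarily small or zero. A mechanism is *monotone* if, in some fixed ordering of the endpoints, the observed endpoints always form an initial segment.

### 2.2 Target win measures

Write $\succ$ for the lexicographic order on $\mathcal Y$. The win and loss probabilities are
$$p_W=\sum_{y\succ y'}P_1(y)P_0(y'),\qquad p_L=\sum_{y\prec y'}P_1(y)P_0(y').$$
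Then $\mathrm{NB}=p_W-p_L$, $\mathrm{DOOR}=(1+\mathrm{NB})/2$, $\mathrm{WR}=p_W/p_L$, and $\mathrm{WO}=\mathrm{DOOR}/(1-\mathrm{DOOR})$.

Throughout, $\theta$ denotes any one of $p_W$, $p_L$, NB, and DOOR. The two ratios are covered in Remark 1. We have
$$\theta=\sum_{y,y'}\chi(y,y')P_1(y)P_0(y')\tag{1}$$
for a kernel with $|\chi|\le1$. The minimax risk is
$$\mathcal R_n=\inf_{\widetilde\theta}\ \sup_{(P_0,\phi_0),(P_1,\phi_1)\in\mathcal M_\epsilon}\mathbb E|\widetilde\theta-\theta|.$$

### 2.3 Proposed estimator

We regularize the classical maximum likelihood estimator for incomplete tables (Fuchs, 1982). In each arm, let $N(S)$ count the participants with record $S$. Add one complete pseudo-record to each cell, and put
$$\widetilde\nu(S)=\frac{N(S)+I(|S|=1)}{n},\qquad\Lambda=(\log n)^2.$$
Let $\widehat F$ be the measure on $\mathcal Y$ that maximizes
$$\sum_S\widetilde\nu(S)\log F(S)-F(\mathcal Y)\quad\text{subject to}\quad0<F(y)\le\Lambda\widetilde\nu(y)\ \text{ for all }y.\tag{2}$$
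This strictly concave problem has a unique solution. The constraint caps the implied inverse probability weight $F(y)/\widetilde\nu(y)$ at $\Lambda$. Set $\widehat P=\widehat F/\widehat F(\mathcal Y)$, and obtain $\widehat\theta$ by substituting $\widehat P_0$ and $\widehat P_1$ into (1).

### 2.4 Minimax risk

For $1\le q\le2$, define
$$M(q)=\sup_{0<x<1}\frac{x^{q-1}-x}{1+x^q}.$$
This constant is known in the study of numerical ranges on $L^q$ spaces (Martín et al., 2011). It decreases continuously from $M(1)=1$ to $M(2)=0$. For $0<\epsilon<1$, put
$$q_\epsilon=\min\Big\{q\in[1,2]:M(q)^2\le\frac{\epsilon}{1-\epsilon}\Big\},\qquad\gamma(\epsilon)=\frac1{q_\epsilon},\qquad\alpha^*(\epsilon)=1-\frac1{2\gamma(\epsilon)}.$$

**Theorem 1 (Upper bound).** *Fix $\epsilon\in(0,1)$. There is a constant $C$, depending only on $\epsilon$, such that for every hierarchy, every $n\ge\max(d,3)$, and every pair of arms in $\mathcal M_\epsilon$,*
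$$\mathbb E|\widehat\theta-\theta|\le\frac{C}{\sqrt n}+C(\log n)^C\Big(\frac dn\Big)^{\gamma(\epsilon)}.$$
*If both mechanisms are monotone, or if $K=2$, then $\gamma(\epsilon)$ may be replaced by $1$.*

**Theorem 2 (Lower bound).** *Fix $\epsilon\in(0,1)$ and $\gamma'>\gamma(\epsilon)$. There are an integer $r$ and constants $c,C>0$, depending only on $\epsilon$ and $\gamma'$, with the following property. If $n\ge3$, the hierarchy has $r+1$ endpoints, each has at least $C\log n$ categories, and $\ell_{r+1}\le n$, then*
$$\mathcal R_n\ge\frac{c}{(\log n)^4}\Big(\frac{\ell_{r+1}}n\Big)^{\gamma'}.$$
*If $\epsilon<1/4$, this holds with $r=3$ for some $\gamma'<1$.*

When the first $r$ endpoints have $O(\log n)$ categories, $\ell_{r+1}$ equals $d$ up to logarithmic factors. Combining the two bounds gives the main result.

**Theorem 3 (Minimax exponent).** *Fix $\epsilon,\alpha\in(0,1)$. For any sequence of hierarchies with $d=n^{\alpha+o(1)}$ and $\max_k\ell_k=n^{o(1)}$,*
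$$\mathcal R_n=n^{-\min\{1/2,\ (1-\alpha)\gamma(\epsilon)\}+o(1)},$$
*and $\widehat\theta$ attains this exponent. In particular, $\sqrt n\,\mathcal R_n\to\infty$ if $\alpha>\alpha^*(\epsilon)$.*

Table 1 gives some exact values. They follow from $M(6/5)=1/2$ and $M(4/3)^2=1/8$, which are consequences of the identities
$$1+t^6-2(t-t^5)=(t^2+t-1)^2(t^2+1),\qquad(1+t^4)^2-8(t-t^3)^2=(t^4-4t^2+1)^2.$$

**Table 1.** The exponent and the threshold for root-$n$ estimation.

| Complete-record probability $\epsilon$ | $\gamma(\epsilon)$ | Threshold for $d$ |
|---|---|---|
| $\ge1/2$ | $1$ | $n^{1/2}$ |
| $1/5$ | $5/6$ | $n^{2/5}$ |
| $1/9$ | $3/4$ | $n^{1/3}$ |

As $\epsilon\to0$, the exponent tends to $1/2$. In sparse tables, one win probability then becomes nearly as hard to estimate as the entire joint distribution.

### 2.5 Efficiency and variance estimation

For a finite measure $\mu$ on $\mathcal Y$, let $f_S$ be the $\mu$-average of a function $f$ over $S$. The information operator is
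$$T_{\mu,\phi}f(y)=\sum_{S\ni y}\phi(S)f_S.\tag{3}$$
It is invertible on the support of $\mu$. Define
$$g_1(y)=\sum_{y'}\chi(y,y')P_0(y'),\qquad g_0(y')=\sum_y\chi(y,y')P_1(y).$$
The efficient influence function in arm $a$, and the efficiency bound, are
$$\psi_a(S)=\big(T_{P_a,\phi_a}^{-1}g_a\big)_S-\theta,\qquad V=\sum_{a=0}^1\sum_S\nu_a(S)\psi_a(S)^2.$$

To estimate $V$, form $D=\lceil\log n\rceil$ disjoint batches with $n'=\lfloor n/D\rfloor$ participants per arm. Compute the estimator $\widehat\theta^{(j)}$ within batch $j$, and put
$$\widehat V=\frac{n'}D\sum_{j=1}^D(\widehat\theta^{(j)}-\widehat\theta)^2.$$

**Theorem 4 (Efficient inference).** *Fix $\epsilon\in(0,1)$ and $0<\alpha<\alpha^*(\epsilon)$. Uniformly over hierarchies with $d\le n^\alpha$ and pairs of arms in $\mathcal M_\epsilon$,*
$$\sqrt n(\widehat\theta-\theta)=\frac1{\sqrt n}\sum_{a=0}^1\sum_{i=1}^n\psi_a(O_{ai})+o_p(1),\qquad\widehat V-V=o_p(1).$$
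*The Wald interval with standard error $(\widehat V/n)^{1/2}$ has asymptotically nominal coverage, uniformly over those laws for which $V$ exceeds a fixed positive constant.*

**Remark 1.** If $p_W$ and $p_L$ are bounded away from zero, the delta method transfers Theorem 4 to $\log\mathrm{WR}$ and $\log\mathrm{WO}$. It also transfers Theorem 1 as a rate in probability. The lower bounds hold for both ratios and their logarithms, because the laws used in the proof have no ties and so satisfy $\mathrm{WR}=\mathrm{WO}=p_W/(1-p_W)$.

**Remark 2.** Discrete baseline covariates can be included as coordinates that are always observed and are ignored by $\chi$. The general bound in Theorem 1, and Theorem 4, then hold with $d$ multiplied by the number of strata. Their proofs use only Assumption 1 and $|\chi|\le1$.

## 3 Sensitivity of the MAR Analysis

The exponent $\gamma(\epsilon)$ is already visible at the population level. Let $\mathfrak m_\epsilon(\delta)$ be the supremum of $|\theta-\theta'|$ over all hierarchies and all pairs of trials that satisfy Assumption 1 and whose observed-data laws are within total variation distance $\delta$ in each arm.

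**Theorem 5 (Stability and tails).** *Fix $\epsilon\in(0,1)$.*

1. *As $\delta\to0$, $\mathfrak m_\epsilon(\delta)=\delta^{\gamma(\epsilon)+o(1)}$.*
2. *Let $p_\epsilon=1/\{1-\gamma(\epsilon)\}\in(2,\infty]$. The supremum of $\mathbb E|\psi_1(O)|^p$ over all hierarchies and all pairs of arms in $\mathcal M_\epsilon$ is finite for $2\le p<p_\epsilon$ and infinite for $p>p_\epsilon$.*

Hence the efficient influence function can have unbounded moments even though every inverse probability weight is at most $1/\epsilon$.

A three-endpoint example shows how this happens. Suppose a record is complete with probability $1/15$, and otherwise reveals one endpoint chosen at random. Let level $k$ consist of the three permutations of $(k,k+1,k+1)$, with total probability proportional to $12^k$. Perturb the probability of level $k$ by a relative amount proportional to $(-1/8)^k$.

Away from the two ends of this chain, an adjustment of the MAR mechanism cancels the first-order effect of the perturbation on every observable probability. Yet the absolute perturbation grows by a factor of $12/8$ at each level. A small discrepancy in a rare cell can therefore hide a much larger change in the common cells. Appendix A.5 makes the cancellation exact and optimizes the growth. Appendix A.6 uses sparsity to make the remaining discrepancy statistically undetectable.

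## 4 Concluding Remarks

Under general MAR, win measures can be estimated efficiently without modeling missingness, provided that the table has at most $n^\alpha$ cells for some $\alpha<\alpha^*(\epsilon)$. This threshold is sharp in its exponent. It falls below $1/2$ exactly when $\epsilon<1/2$, whereas the exponent $1/2$ is available for every $\epsilon$ under monotone missingness.

The results have several limitations. They concern worst-case risk, and particular distributions can be much easier. We have not optimized constants or logarithmic factors, or studied numerical performance. For $\epsilon<1/2$, the lower bound approaches $\gamma(\epsilon)$ by allowing sufficiently many endpoints, and we do not determine the exponent for every fixed $K\ge3$. Continuous endpoints and covariates are not covered.

## Appendix A: Technical Proofs

For a measure $\mu$, write $\mu f=\sum_y\mu(y)f(y)$. For $q\in(1,2]$, write $f^\#=|f|^{q-1}\operatorname{sign}f$. Unless stated otherwise, $p=q/(q-1)$.

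### A.1 A sharp moment inequality

For fixed $x\in(0,1)$, the function
$$\frac{x^{q-1}-x}{1+x^q}=(x+x^{-1})\frac{x^q}{1+x^q}-x$$
is convex in $q$, because the logistic function is convex on the negative half-line. Thus $M$ is finite, convex, and lower semicontinuous on $[1,2]$, and hence continuous. Since $M(2)=0$,
$$M(q)\le\frac{2-q}{2-q'}M(q')\qquad(1\le q'<q\le2).\tag{A.1}$$
As $M>0$ on $[1,2)$, it is strictly decreasing.

**Lemma A.1.** *For $1<q\le2$ and every random variable $Z$ with finitely many values,*
$$\mathbb E(Z)\,\mathbb E(Z^\#)\ge-M(q)^2\,\mathbb E|Z|^q.$$

*Proof.* We may assume that the left side is negative and, changing the sign of $Z$ if necessary, that $\mathbb EZ>0>\mathbb EZ^\#$. Define $a,u>0$ by $au=\mathbb EZ_+$ and $au^q=\mathbb EZ_+^q$. Hölder's inequality gives
$$\mathbb EZ_+\le(\mathbb EZ_+^q)^{1/q}\Pr(Z>0)^{1-1/q},\qquad\mathbb EZ_+\le(\mathbb EZ_+^{q-1})^{q-1}(\mathbb EZ_+^q)^{2-q}.$$
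Therefore $a\le\Pr(Z>0)$ and $au^{q-1}\le\mathbb EZ_+^{q-1}$.

Put $b=\Pr(Z<0)$, and define $v>0$ by $bv^{q-1}=\mathbb EZ_-^{q-1}$. Jensen's inequality gives $bv\le\mathbb EZ_-$ and $bv^q\le\mathbb EZ_-^q$. Since $a+b\le1$,
$$1-\frac{\mathbb E(Z)\mathbb E(Z^\#)}{\mathbb E|Z|^q}\le1+\frac{(au-bv)(bv^{q-1}-au^{q-1})}{(a+b)(au^q+bv^q)}=\frac{ab(u+v)(u^{q-1}+v^{q-1})}{(a+b)(au^q+bv^q)}.$$
The last denominator is at least $ab(u^{q/2}+v^{q/2})^2$. With $x^2=\min(u,v)/\max(u,v)$, the ratio is therefore at most
$$\frac{(1+x^2)(1+x^{2q-2})}{(1+x^q)^2}=1+\Big(\frac{x^{q-1}-x}{1+x^q}\Big)^2\le1+M(q)^2.\qquad\square$$

### A.2 The information operator

Let $\phi$ satisfy Assumption 1, and let $T=T_{\mu,\phi}$. Norms and inner products refer to $\mu$, and $\mu$-null cells and records are omitted. From (3),
$$\langle Tf,g\rangle=\sum_S\phi(S)\mu(S)f_Sg_S.\tag{A.2}$$
So $T$ is self-adjoint. It preserves nonnegativity and satisfies $T1=1$, and is therefore a contraction on every $L^p(\mu)$. Keeping only singletons in (A.2) gives $\langle Tf,f\rangle\ge\epsilon\|f\|_2^2$.

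**Lemma A.2.** *For $q_\epsilon<q\le2$,*
$$\langle Tf,f^\#\rangle\ge\epsilon(q-q_\epsilon)\|f\|_q^q,\qquad\|T^{-1}g\|_p\le\frac{\|g\|_p}{\epsilon(q-q_\epsilon)}.\tag{A.3}$$
*If $\mu$ has full support and either $\phi$ is monotone or $K=2$, then $\|T^{-1}g\|_\infty\le6\epsilon^{-2}\|g\|_\infty$.*

*Proof.* Apply Lemma A.1 within each incomplete record in (A.2). This gives
$$\langle Tf,f^\#\rangle\ge\sum_y\mu(y)\big[\pi(y)-\{1-\pi(y)\}M(q)^2\big]|f(y)|^q.$$
By (A.1), the bracket is at least
$$\epsilon-(1-\epsilon)M(q)^2\ge\epsilon\Big\{1-\Big(\frac{2-q}{2-q_\epsilon}\Big)^2\Big\}\ge\epsilon(q-q_\epsilon).$$
Since $\|f^\#\|_p=\|f\|_q^{q-1}$, Hölder's inequality bounds $T^{-1}$ on $L^q$. Self-adjointness gives the same bound on $L^p$.

For the last assertion, let $|g|\le1$ and $h=T^{-1}g$. In the monotone case, let $E_k$ be conditional averaging given the first $k$ endpoints in the monotone order. Let $\pi_k(y)$ be the probability that at least $k$ endpoints are observed. It depends only on the first $k-1$ endpoints, and $1=\pi_0\ge\dots\ge\pi_K\ge\epsilon$. With $\pi_{K+1}=0$, we have $T=\sum_{k=0}^K(\pi_k-\pi_{k+1})E_k$. Substitution verifies the classical formula
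$$h=E_0g+\sum_{k=1}^K\frac{E_kg-E_{k-1}g}{\pi_k}=\frac g{\pi_K}-\sum_{k=0}^{K-1}\Big(\frac1{\pi_{k+1}}-\frac1{\pi_k}\Big)E_kg.$$
Hence $|h|\le2/\epsilon$.

If $K=2$, then $h_{\mathcal Y}=g_{\mathcal Y}$, and the equation $Th=g$ reads
$$\pi h+u_1(y_1)+u_2(y_2)=g-\phi(\mathcal Y)g_{\mathcal Y},$$
where $u_i(y_i)=\phi(S)h_S$ for $S=\{Y_i=y_i\}$. Divide by $\pi$ and average over $S=\{Y_1=y_1\}$. With $w=(1/\pi)_S\le1/\epsilon$, we obtain $(1+w)|u_1(y_1)|\le w(2+\|u_2\|_\infty)$. Thus $\|u_1\|_\infty\le(2+\|u_2\|_\infty)/(1+\epsilon)$, and the same holds with the indices exchanged. Both norms are at most $2/\epsilon$, so $|h|\le6/\epsilon^2$. $\square$

### A.3 Theory of the proposed estimator

Consider one arm, with empirical observed-data law $\nu_n$. Put
$$\tau=d/n\le1,\qquad\mu(y)=P(y)+1/n,\qquad T=T_{\mu,\phi}.$$
In this subsection, $\lesssim$ hides a factor $C(\log n)^C$ with $C$ depending only on $\epsilon$. We assume that $n$ exceeds a constant depending on $\epsilon$, since Theorem 1 is otherwise trivial.

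**Lemma A.3.** *Let $|g|\le1$, $h=T^{-1}g$, and $U=\sum_S(\nu_n-\nu)(S)h_S$. For $1<q\le2$,*
$$\mathbb E|\widehat Pg-Pg-U|\lesssim(1+\|h\|_p)\tau^{1/q},\qquad\mathbb EU^2\le\frac2{n\epsilon},\qquad\mathbb E\sum_y|\widehat P(y)-P(y)|\lesssim\tau^{1/2}.$$

*Proof.* The variance bound follows from
$$n\,\mathbb EU^2\le\sum_S\phi(S)\mu(S)h_S^2=\langle g,h\rangle\le2/\epsilon.$$

*Step 1: empirical errors.* Put $\sigma(y)=1/\{n\mu(y)\}\le1$. Then $\|\sigma\|_q^q\le\|\sigma\|_1=\tau$ and $P(S)/\mu(S)=1-\sigma_S$. For a fixed function $f$, define
$$\xi_f(y)=\sum_{S\ni y}\frac{\widetilde\nu(S)}{\mu(S)}f_S-Tf(y),$$
and write $e=\xi_1$. Since $\mu(S)\ge\mu(y)$ for $S\ni y$,
$$\mathbb E\xi_f(y)=\sigma(y)f(y)-\sum_{S\ni y}\phi(S)\sigma_Sf_S,\qquad\operatorname{Var}\xi_f(y)\le\sigma(y)\,T(f^2)(y).$$
By the Cauchy–Schwarz inequality, pointwise in $y$,
$$(\mathbb E\xi_f^2)^{1/2}\le\sqrt\sigma\,|f|+(\sqrt\sigma+\sqrt{T\sigma})\sqrt{T(f^2)}.$$
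Let $p_*<2$ be conjugate to $2q$, so that $1/p_*=1/p+1/(2q)$. Hölder's inequality and the contraction property of $T$ give
$$\mathbb E\|e\|_2^2\le9\tau,\qquad\|\mathbb Ee\|_q\le2\tau^{1/q},\qquad\big(\mathbb E\|\xi_h\|_{p_*}^{p_*}\big)^{1/p_*}\le3\tau^{1/(2q)}\|h\|_p.\tag{A.4}$$

*Step 2: a likely event.* Put $B=33\epsilon^{-1}\log n$. Let $\mathcal E$ be the event that
$$\widetilde\nu(y)\ge\mu(y)/B\quad\text{and}\quad1+e(y)\le B\qquad\text{for all }y.$$
The first inequality is automatic if $n\epsilon P(y)<32\log n$. Otherwise, the binomial Chernoff bound gives $N(\{y\})\ge n\epsilon P(y)/2$ with probability at least $1-n^{-4}$, which suffices.

For the second inequality, $1+e(y)\le1+X$, where $X=\sum_iI(y\in O_i)/\{n\mu(O_i)\}$. The summands are independent, lie in $[0,1]$, and have total mean at most one. Thus $\mathbb E\exp(X)<6$ and $\Pr(X>4\log n)\le6n^{-4}$. It follows that $\Pr(\mathcal E^c)\le7n^{-3}$, and $\mathcal E^c$ contributes $O(1/n)$ to the expectations in the lemma.

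*Step 3: the score equation.* The optimality conditions for (2) are
$$\sum_{S\ni y}\frac{\widetilde\nu(S)}{\widehat F(S)}=1+\rho(y),$$
where $\rho(y)\ge0$ and $\rho(y)=0$ unless the cap is attained. Whether or not the cap is attained, $\widehat F(y)\ge\widetilde\nu(y)$. Put $z=\widehat F/\mu-1$. For large $n$ we have $\Lambda\ge2B$, so on $\mathcal E$,
$$B^{-1}\le1+z\le\Lambda B,\qquad0\le\rho\le B^2I(z\ge1).\tag{A.5}$$
Subtracting the optimality conditions from the definition of $1+e$ gives, for every $f$,
$$\sum_S\widetilde\nu(S)\frac{z_S}{1+z_S}f_S=\langle e-\rho,f\rangle.\tag{A.6}$$
Take $f=z$, keep only singletons on the left, and use $\langle\rho,z\rangle\ge0$. On $\mathcal E$, this yields $\|z\|_2\le\Lambda B^2\|e\|_2$. By (A.4) and (A.5),
$$\mathbb E\{I_{\mathcal E}\|z\|_2^2\}\lesssim\tau,\qquad\mathbb E\{I_{\mathcal E}\|z\|_{2q}^{2q}\}\lesssim\tau.\tag{A.7}$$

*Step 4: the expansion.* Take $f=h$ in (A.6). Since $\sum_S\widetilde\nu(S)z_Sh_S=\langle z,g+\xi_h\rangle$ and $\langle e-\mathbb Ee,h\rangle=U$, we obtain
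$$\langle z,g\rangle-U=\langle\mathbb Ee,h\rangle-\langle\rho,h\rangle-\langle z,\xi_h\rangle+\sum_S\widetilde\nu(S)\frac{z_S^2h_S}{1+z_S}.\tag{A.8}$$
On $\mathcal E$, every $f\ge0$ satisfies $\sum_S\widetilde\nu(S)f_S=\langle1+e,f\rangle\le B\|f\|_1$. Jensen's and Hölder's inequalities therefore bound the last term of (A.8) in absolute value by $B^2\|h\|_p\|z\|_{2q}^2$. The same bound holds for $|\langle\rho,h\rangle|$, because $\rho\le B^2z^2$. Also,
$$|\langle z,\xi_h\rangle|\le\|z\|_{2q}\|\xi_h\|_{p_*}.$$
Taking expectations and using Hölder's inequality, (A.4), and (A.7), we conclude that
$$\mathbb E\{I_{\mathcal E}|\langle z,g\rangle-U|\}\lesssim\|h\|_p\tau^{1/q}.$$

Now $|\widehat Fg-Pg-\langle z,g\rangle|\le\tau$. For $g=1$ we have $h=1$ and $U=0$, so $\mathbb E\{I_{\mathcal E}|\widehat F(\mathcal Y)-1|\}\lesssim\tau^{1/q}$. The first assertion follows because $\sum_y|\widehat P(y)-\widehat F(y)|=|\widehat F(\mathcal Y)-1|$. The third follows from (A.7) and
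$$\sum_y|\widehat P(y)-P(y)|\le2(\|z\|_1+\tau).\qquad\square$$

**Proof of Theorem 1.** By bilinearity,
$$\widehat\theta-\theta=\sum_{a=0}^1(\widehat P_a-P_a)g_a+\sum_{y,y'}\chi(y,y')(\widehat P_1-P_1)(y)(\widehat P_0-P_0)(y').\tag{A.9}$$
By independence of the arms and Lemma A.3, the last term has mean absolute value $\lesssim\tau$. Apply Lemma A.3 to the other terms with $q=q_\epsilon+1/\log n$. Lemma A.2 gives $\|h\|_p\le2\epsilon^{-1}\log n$. Since $\tau\ge1/n$, we also have $\tau^{1/q}\le3\tau^{\gamma(\epsilon)}$. This proves the general bound.

In the monotone and two-endpoint cases, take $q=1+1/\log n$ and use the supremum-norm bound of Lemma A.2. $\square$

### A.4 Influence function and variance estimation

**Proof of Theorem 4.** Consider one arm and drop its index. Put $f(S)=(T_{P,\phi}^{-1}g)_S$, with averages under $P$, and set $f(S)=0$ if $P(S)=0$. Thus $\psi=f-\theta$ and $\nu f=Pg=\theta$.

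A full-data score $k$ induces the observed-data score $k_S$. By (A.2), its covariance with $\psi$ is $P(gk)$, the derivative of the target. Moreover, $\psi$ is itself such a score, and these scores are orthogonal to the scores for $\phi$. This confirms that $\psi$ is the efficient influence function. Fix $q\in(q_\epsilon,2)$, so that $p>2$. Lemma A.2 and Jensen's inequality give $\nu|f|^p\le C$.

Let $f^\mu(S)=h_S$ be the function in Lemma A.3. We claim that
$$\nu(f^\mu-f)^2\le C\tau^{1-2/p}.\tag{A.10}$$
Call a function $k$ on records *unbiased* if $\sum_{S\ni y}\phi(S)k(S)=g(y)$ for every $y\in\mathcal Y$. The function $f^\mu$ is unbiased. For any unbiased $k$, exchanging sums gives
$$\nu(fk)=\nu f^2,\qquad\sum_S\phi(S)\mu(S)f^\mu(S)\{k(S)-f^\mu(S)\}=0.$$
Hence $\nu(k-f)^2=\nu k^2-\nu f^2$, and $f^\mu$ minimizes $\sum_S\phi(S)\mu(S)k(S)^2$ among unbiased functions. Since $\sum_S\phi(S)(\mu-P)(S)=\tau$, every unbiased $k$ satisfies
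$$\nu(f^\mu-f)^2\le\nu(k-f)^2+\tau\max_Sk(S)^2.$$
Set $k=fI(|f|\le b)$ on incomplete records, and choose its values on singletons to make it unbiased. Then $|k|\le(1+b)/\epsilon$. The function $f$ satisfies the unbiasedness equations on the support of $P$, so the Cauchy–Schwarz inequality gives
$$\nu(k-f)^2\le(1+\epsilon^{-1})\,\nu\{f^2I(|f|>b)\}\le Cb^{2-p}.$$
Taking $b=\tau^{-1/p}$ proves (A.10).

Because $\alpha<\alpha^*(\epsilon)$, the quantity $\sqrt n\,\tau^{\gamma(\epsilon)}$ decreases polynomially. Combining (A.10) with the proof of Theorem 1 shows that the remainder in Theorem 4 has mean absolute value $O(n^{-c})$ for some $c>0$, uniformly over the model.

Apply this conclusion to each batch, with a slightly larger $\alpha$. We obtain
$$\sqrt{n'}(\widehat\theta^{(j)}-\theta)=Z_j+r_j,\qquad\mathbb E\max_j|r_j|\to0.$$
The $Z_j$ are independent and identically distributed, with mean zero and variance $V$. Their $p$th moments are uniformly bounded by the Marcinkiewicz–Zygmund inequality. Thus $D^{-1}\sum_jZ_j^2-V\to0$ uniformly in probability. Since $\sqrt{n'}(\widehat\theta-\theta)=o_p(1)$, it follows that $\widehat V-V=o_p(1)$. Coverage follows from Lyapunov's central limit theorem along any sequence of laws with $V$ bounded away from zero. $\square$

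### A.5 Amplifying a discrepancy

Call $(q,\beta,t)$ *admissible* if $1<q<2$, $\beta>1$, $t\in(\beta^{q-1},\beta)$ is rational, and
$$\lambda:=\frac{(t-\beta^{q-1})(\beta-t)}{(1+t)(t+\beta^q)}>\frac\epsilon{1-\epsilon}.\tag{A.11}$$
For $\beta=x^{-2}$ and $t=x^{-q}$ with $0<x<1$, direct calculation gives
$$\lambda=\Big(\frac{x^{q-1}-x}{1+x^q}\Big)^2.$$
By continuity in $t$, an admissible triple therefore exists for every $q\in(1,q_\epsilon)$. Put $s=1/(1+t)$, and let $r$ be its denominator.

If $\epsilon<1/4$, there is an admissible triple with $t=2$, and hence $r=3$. Indeed, at $q=1$ and $t=2$, the expression in (A.11) tends to $1/3$ as $\beta\to\infty$. It suffices to fix a large $\beta$ and then take $q$ slightly above one.

**Lemma A.4.** *Fix an admissible triple. There are constants $\eta,\zeta_0,c,C>0$ with the following property. Let $J\ge2$ and $0<\zeta\le\zeta_0$, and consider $r$ endpoints with at least $J+2$ categories each. There are pairs $(P_\pm,\phi_\pm)\in\mathcal M_{\epsilon+\eta}$ and cells $u,v,y^*$ such that:*

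1. *The laws $\nu_+$ and $\nu_-$ agree except on the complete records $u$ and $v$, where $\nu_+(u)-\nu_-(u)=\nu_-(v)-\nu_+(v)=\Delta$.*
2. *$0<\Delta\le C\zeta\beta^{-qJ}$ and $\nu_\pm(u),\nu_\pm(v)\ge c\beta^{-qJ}$.*
3. *$P_\pm(y^*)=0$ and $|P_+(\mathbf Y\succ y^*)-P_-(\mathbf Y\succ y^*)|\ge c\zeta\beta^{-J}$.*

*Proof.* Name $J+2$ categories of each endpoint, in increasing order, $0,1,\dots,J-1,J-\tfrac12,J$. Put
$$m=\frac{t-\beta^{q-1}}{t+\beta^q}\in(0,1),\qquad z_k=(-\beta)^{-k}.$$
For $1\le k<J$, let $\mathcal L_k$ consist of the vectors in $\{k,k+1\}^r$ with exactly $sr$ coordinates equal to $k$. Define a measure $\omega$, uniform within each $\mathcal L_k$, and a function $z$ as follows.

| Cells | Total weight $\omega$ | Value of $z$ |
|---|---|---|
| $v=(0,\dots,0)$ | $1$ | $-\kappa$ |
| $u=(1,\dots,1)$ | $1-s$ | $1$ |
| $\mathcal L_k$, $1\le k<J$ | $\beta^{qk}$ | $z_k$ |
| $w=(J,\dots,J)$ | $\dfrac{(1-s)(1-m)\lambda}{m(1+\lambda)}\beta^{q(J-1)}$ | $-mz_{J-1}/\lambda$ |

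Here $\kappa=\sum_{y\ne v}\omega(y)z(y)$, so that $\omega z=0$. All other cells have weight zero. The total weight $\Omega$ is of order $\beta^{qJ}$.

For $1\le k<J$, the record $\{Y_i=k\}$ contains weight $(1-s)\beta^{q(k-1)}$ with value $z_{k-1}$, and weight $s\beta^{qk}$ with value $z_k$. The $\omega$-average of $z$ over this record is therefore
$$m_k=mz_{k-1}.$$
The weight of $w$ was chosen so that this also holds for $k=J$.

Put $\bar m(y)=r^{-1}\sum_im_{y_i}$ for support points $y\ne v$. Since $\lambda=m(\beta-t)/(1+t)$,
$$\bar m(y)=-\lambda z(y)\qquad\text{on }\mathcal L_1\cup\dots\cup\mathcal L_{J-1}\cup\{w\}.\tag{A.12}$$
Also $\bar m(u)=m$, and $\sum_{y\ne v}\omega(y)\bar m(y)=\kappa$ because averaging preserves totals. Summing $\bar m+\lambda z$ against $\omega$ over $y\ne v$ gives $(1+\lambda)\kappa=(1-s)(m+\lambda)$. Hence $0<\kappa<1$, and $|z|\le\max(1,m/\lambda)$.

Let $\epsilon'=\lambda/(1+\lambda)>\epsilon$ and $\eta=(\epsilon'-\epsilon)/2$. Choose $\zeta_0\le\eta$ so that $\zeta_0|z|\le1/2$. Define
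$$P_\pm(y)=\frac{\omega(y)\{1\pm\zeta z(y)\}}\Omega,\qquad\phi_\pm(\{Y_i=k\})=\frac{1-\epsilon'}r(1\mp\zeta m_k)\quad(k=1,\dots,J).$$
Set $\phi_\pm=0$ on all other incomplete records, and assign the remaining probability to complete records. Every cell lies in at most $r$ of the displayed records. Therefore $\pi_\pm\ge\epsilon'-\zeta\ge\epsilon+\eta$ throughout $\mathcal Y$, including outside the support.

The displayed records have probabilities
$$\nu_\pm(\{Y_i=k\})=\frac{1-\epsilon'}{r\Omega}\,\omega(\{Y_i=k\})\,(1-\zeta^2m_k^2),$$
which do not depend on the sign. On the cells in (A.12),
$$\pi_\pm(y)=\epsilon'\{1\mp\zeta z(y)\},\qquad\nu_\pm(y)=\frac{\epsilon'\omega(y)}\Omega\{1-\zeta^2z(y)^2\}.$$
So the observed-data laws can differ only at $u$ and $v$. Since $\pi_\pm(v)=1$, we have $\nu_\pm(v)=(1\mp\zeta\kappa)/\Omega$. Both laws have total mass one, so the first two assertions hold with $\Delta=2\zeta\kappa/\Omega$.

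Finally, let $y^*=(J,\dots,J,J-\tfrac12)$. The only support point above $y^*$ is $w$. The difference in the third assertion is $2\zeta\omega(w)|z(w)|/\Omega$, which is of order $\zeta\beta^{-J}$. $\square$

### A.6 Hiding the discrepancy in sparse cells

The next lemma adapts the moment-matching method used for support estimation by Wu and Yang (2019) and for discrete covariates by Zeng et al. (2024). We randomly permute fixed lists of probabilities, which keeps the target exactly constant under each prior.

**Lemma A.5.** *Suppose $(P_\pm,\phi_\pm)\in\mathcal M_{\epsilon+\eta}$ satisfy the first assertion of Lemma A.4 with $\Delta>0$. Let $L\ge2$ and $G\ge1$ be integers such that*
$$\Delta L^3/\eta\le\min\{\nu_\pm(u),\ \nu_\pm(v),\ G/n\}.\tag{A.13}$$
*Append an endpoint with at least $2LG$ categories. There are two priors on $\mathcal M_\epsilon$ for the enlarged hierarchy under which the original endpoints have laws $P_+$ and $P_-$, respectively. The corresponding mixture laws of $n$ records are within total variation distance $G/L!$.*

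*Proof.* Call the categories of the new endpoint labels. Reserve a label $0$, and form $G$ disjoint groups of $2L-1$ further labels. Put $b=\Delta/G$ and $H=bL^2/(2\eta)$. Consider the lists
$$\mathcal A=\Big(H\Big\{1-\cos\frac{(2i-1)\pi}L\Big\}\Big)_{i=1}^L,\qquad\mathcal B=\Big(H\Big\{1-\cos\frac{2i\pi}L\Big\}\Big)_{i=1}^{L-1}.$$
All entries are at least $2H/L^2=b/\eta$, and each list sums to $HL$. The lists have equal power sums of orders $1,\dots,L-1$. Indeed, a trigonometric polynomial of degree below $L$ has the same sum over any $L$ equally spaced angles, and the term omitted from $\mathcal B$ is zero.

*The priors.* Under the plus prior, form $2L-1$ types by pairing $u$ with each entry of $\mathcal A$ and $v$ with each entry of $\mathcal B$. Under the minus prior, exchange the lists. Independently in each group, assign the types to the labels by a uniformly random bijection.

If label $j$ receives type $(y_j,x_j)$, set
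$$P(y_j,j)=\frac{x_j+b}{\pi_\pm(y_j)},\qquad P(y,j)=0\quad(y\ne y_j).$$
Place the remainder of $P_\pm(y)$ at $(y,0)$. This remainder is nonnegative, because for $y\in\{u,v\}$,
$$\sum_{j:y_j=y}(x_j+b)\le GL(H+b)\le\Delta L^3/\eta\le\nu_\pm(y).$$
Every original incomplete record keeps its value of $\phi_\pm$, with the new endpoint missing. For each grouped label $j$, the record that reveals only $j$ receives $\phi=b/P(y_j,j)\le\eta$. The remaining probability goes to complete records. The resulting pair belongs to $\mathcal M_\epsilon$.

*The observed-data laws.* The original incomplete records have the same probabilities under both priors. The record that reveals only a grouped label $j$ has probability $b$. The complete record $(y,0)$ has probability
$$\nu_\pm(y)-\sum_{j:y_j=y}(x_j+b).$$
This is deterministic, and it is the same under both priors because $Gb=\Delta$. The only probabilities that vary are those of the complete records $(y,j)$ with grouped labels, which equal $x_jI(y_j=y)$.

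The likelihood of a sample is thus a common factor times a product over groups of monomials in $x_jI(y_j=u)$ and $x_jI(y_j=v)$. The degree of each monomial is the number of complete records in its group. By inclusion–exclusion, the permutation average of a monomial of degree below $L$ is a polynomial in the power sums
$$\sum_j\{x_jI(y_j=u)\}^k\{x_jI(y_j=v)\}^{k'},\qquad1\le k+k'<L.$$
These sums vanish if $k,k'\ge1$, and otherwise agree under the two priors. Hence the two mixtures assign equal probability to every sample with fewer than $L$ complete records in each group.

A participant contributes a complete record to a given group with probability $2HL=\Delta L^3/(\eta G)\le1/n$. The probability that some group receives at least $L$ such records is at most $G\binom nLn^{-L}\le G/L!$. $\square$

**Proof of Theorem 2.** Put $L=\lceil\log_2n\rceil+2$ and $G=\lfloor\ell_{r+1}/(2L)\rfloor$. If the constant $C$ in the theorem is large enough, then $G\ge\ell_{r+1}/(4L)$ and $1\le G\le n$. In particular, $G/L!\le1/2$.

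Suppose first that $\gamma'<1$. Choose an admissible triple with $q=1/\gamma'$. Let $J\ge2$ be the smallest integer with $\beta^{-qJ}\le G/n$. Then $J=O(\log n)$ and $\beta^{-J}\ge\beta^{-2}(G/n)^{\gamma'}$. Apply Lemma A.4 with $\zeta=c_1L^{-3}$. For a sufficiently small constant $c_1$, condition (A.13) holds.

If $\gamma'\ge1$, take $r=1$, three categories $v\prec y^*\prec u$, no missingness, and $\eta=1-\epsilon$. Set
$$P_\pm(u)=1-P_\pm(v)=(1\pm\Delta)/2,\qquad\Delta=\frac{\eta G}{4nL^3}.$$
Again (A.13) holds.

In either case, use the priors of Lemma A.5 in the treatment arm. Let the control arm be completely observed and concentrated at $(y^*,0)$. There are no ties, and $p_W=1-p_L=P_\pm(\mathbf Y\succ y^*)$. Thus $\theta$ takes a constant value $\theta_\pm$ under each prior, and
$$|\theta_+-\theta_-|\ge cL^{-4}(\ell_{r+1}/n)^{\gamma'}.$$
The two mixtures are within total variation distance $1/2$. Every estimator therefore satisfies
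$$\mathbb E_+|\widetilde\theta-\theta_+|+\mathbb E_-|\widetilde\theta-\theta_-|\ge|\theta_+-\theta_-|/2,$$
which proves the bound. For $\epsilon<1/4$, use the admissible triple with $r=3$. $\square$

**Proof of Theorem 3.** Theorem 1 gives the upper bound. The lower bound $\mathcal R_n\ge cn^{-1/2}$ holds even without missingness, by the preceding two-point argument with $P_\pm(u)=(1\pm\Delta)/2$ and $\Delta$ a small multiple of $n^{-1/2}$.

Fix $\gamma'>\gamma(\epsilon)$, and take $r$ and $C$ from Theorem 2. Starting at the highest priority, form $r$ consecutive blocks of endpoints, ending each block as soon as it has at least $C\log n$ joint categories. Each block has $n^{o(1)}$ categories, so the remaining endpoints form a last block with $n^{\alpha+o(1)}$ categories.

Regard each block as one ordinal endpoint, ordered lexicographically. This leaves $\succ$ unchanged, and mechanisms that hide whole blocks form a submodel of $\mathcal M_\epsilon$. Theorem 2 gives $\mathcal R_n\ge n^{-(1-\alpha)\gamma'+o(1)}$. Let $\gamma'$ decrease to $\gamma(\epsilon)$. $\square$

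### A.7 Stability and tails

**Proof of Theorem 5.** Let $(P,\phi),(P',\phi')\in\mathcal M_\epsilon$ have observed-data laws within total variation distance $\delta$. Put
$$\mu=\frac{P+P'}2,\qquad\bar\phi=\frac{\phi+\phi'}2,\qquad z=\frac{P-P'}{P+P'},\qquad T=T_{\mu,\bar\phi}.$$
Then
$$(\nu-\nu')(S)=2\bar\phi(S)\mu(S)z_S+(\phi-\phi')(S)\mu(S).$$
Divide by $\mu(S)$ and sum over $S\ni y$. The terms in $\phi-\phi'$ sum to zero, so
$$2Tz(y)=\sum_{S\ni y}\frac{(\nu-\nu')(S)}{\mu(S)},\qquad\text{and hence}\qquad\|Tz\|_1\le\delta.$$
Since $|z|\le1$, inequality (A.3) gives $\|z\|_q^q\le\delta/\{\epsilon(q-q_\epsilon)\}$. The total variation distance between $P$ and $P'$ is $\|z\|_1\le\|z\|_q$. Taking $q=q_\epsilon+1/\log(1/\delta)$ and applying the result to both arms yields, for small $\delta$,
$$\mathfrak m_\epsilon(\delta)\le C\{\delta\log(1/\delta)\}^{\gamma(\epsilon)}.$$

Complete data give $\mathfrak m_\epsilon(\delta)\ge\delta$, which settles the case $\epsilon\ge1/2$. Otherwise fix $q\in(1,q_\epsilon)$. Apply Lemma A.4 with $\zeta=\zeta_0$, the smallest $J\ge2$ such that $C\zeta_0\beta^{-qJ}\le\delta$, and a control arm concentrated at $y^*$. This gives $\mathfrak m_\epsilon(\delta)\ge c\delta^{1/q}$. Letting $q$ increase to $q_\epsilon$ proves the first assertion.

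The moment bound for $p<p_\epsilon$ follows from Lemma A.2 and Jensen's inequality. For $p>p_\epsilon$, choose $q\in(1,q_\epsilon)$ with $p(q-1)>q$. Use the construction of Lemma A.4 with $\zeta=0$, and let $g=I(y\succ y^*)$ and $h=T^{-1}g$.

By (A.12), $Tz$ vanishes outside $\{u,v\}$, and $\omega(u)Tz(u)=\kappa$. Since $v$ is always completely observed, $h(v)=g(v)=0$. The identity $\langle h,Tz\rangle=\langle g,z\rangle$ now gives
$$\kappa h(u)=\omega(w)z(w).$$
Hence $|h(u)|\ge c\beta^{(q-1)J}$, while $\nu(u)\ge c\beta^{-qJ}$. With the control arm at $y^*$, the function $g_1$ is a nonconstant affine function of $g$ on the support. For large $J$, it follows that
$$\mathbb E|\psi_1(O)|^p\ge c\beta^{\{p(q-1)-q\}J},$$
which tends to infinity. $\square$
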